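\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\TO}{\widetilde O}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hV}{\widehat V}
\newcommand{\oQ}{\overline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\newcommand{\tR}{\widetilde R}
\newcommand{\la}{\lessapprox}

\title{Variance-aware reinforcement learning without a variance model:\\ the price of heavy tails in linear MDPs}
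\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a polynomial-time algorithm, CALVI, for linear MDPs whose rewards have $p$-th central moments at most $\nu^p$ for some $p\ge2$. Nothing else is assumed about the reward noise, and in particular its variance is neither observed nor modeled. With feature dimension $d$, horizon $H$ and $K$ episodes, the regret is
\[
\TO\Big(d\sum_{h=1}^H\sqrt{\Lambda_h}+\nu Hd^{1-1/p}K^{1/p}+d^4H^4\Big),
\]
where $\Lambda_h$ is the total variance met at stage $h$. If the initial states are fixed in advance, the leading factor $d$ drops to $\sqrt d$, at a cost polylogarithmic in the number of actions. A lower bound shows that the middle term is the price of adapting to the variance under heavy tails. Up to logarithms, it is optimal in $\nu$, $d$ and $K$, and for the $\sqrt d$ bound also in $H$. Earlier variance-aware bounds for heavy-tailed linear MDPs needed a linear model for the reward moments and had larger remainders.
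\end{abstract}

\section{Introduction}

An agent in episodic reinforcement learning is judged by its regret, the reward that it loses by not knowing the optimal policy in advance. The linear Markov decision process (MDP) \cite{jin20} is the basic model in which regret can be bounded independently of the number of states. Its worst-case regret is of order $d\sqrt{H^3K}$ up to logarithms \cite{zhou21,he23,voql}. Variance-aware bounds refine this rate by charging the agent only for the randomness that it meets \cite{zb19,save}.

Li and Sun \cite{ls} obtained the first such bound for linear MDPs, and they allowed heavy-tailed rewards. For mean rewards in $[0,1]$ and constant moment bounds, their Theorem 4.1 gives, after tuning,
\begin{equation}\label{eq:ls}
\TO\big(d\sqrt{HK\cG^*}+d^{7/2}H^{11/4}K^{1/4}+d^5H^4\big),
\end{equation}
where $\cG^*$ measures the variance per episode. The theorem makes three demands on the rewards. They must have bounded fourth moments, be independent of the next state, and have second moments that are linear in a known feature map. Huang et al.\ \cite{huang} allow lower moments but keep a linear model for them. Recently Zhao et al.\ \cite{zhao26} removed the $K^{1/4}$ term for known deterministic rewards, leaving the remainder $d^5H^4$. These works do not settle whether a model for the variance is needed, or whether the $K^{1/4}$ term can be removed under heavy tails.

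\paragraph{Our contributions}
The answer to both questions is no. We propose \underline{CAL}ibrated \underline{V}alue \underline{I}teration (CALVI) and prove the following.
\begin{enumerate}
\item \emph{Weaker assumptions and smaller remainders.} CALVI needs only a bound on one central moment of order $p\ge2$. At $p=4$ it improves \eqref{eq:ls} to
\[
\TO\big(d\sqrt{HK\cG^*}+d^{3/4}HK^{1/4}+d^4H^4\big),
\]
without independence or a moment model. For bounded rewards it improves the remainder of \cite{zhao26} to $d^4H^4$, even when the rewards are random and unknown.
\item \emph{A smaller leading term.} For any sequence of initial states fixed in advance, the leading term becomes $\TO(\sqrt{dHK\cG^*})$, where $\TO$ now also hides logarithms of the number of actions. The state space may be infinite.
\item \emph{A lower bound on the price of heavy tails.} Every algorithm with our stagewise $\sqrt d$ leading term pays an additional $\nu Hd^{1-1/p}K^{1/p}$, up to logarithms. The same lower bound shows that the exponent $1/4$ in \eqref{eq:ls} is unavoidable, even under all the assumptions of \cite{ls}.
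\end{enumerate}
Two new devices drive the upper bound. The first is a rule for regression weights that controls the noise in every direction without predicting any individual variance. The second is a pair of optimistic value functions from which a pessimistic one is obtained by extrapolation.

\paragraph{Outline}
Section \ref{sec:pre} sets up the problem. Section \ref{sec:w} presents the weights, and Section \ref{sec:mdp} the algorithm and the regret bounds. Section \ref{sec:rel} discusses earlier work, including the ideas that we borrow, and Section \ref{sec:con} concludes. The appendix contains the proofs.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$ and $x_+=\max\{x,0\}$. The projection of $x$ onto $[a,b]$ is $x_{[a,b]}$, and $\preceq$ is the semidefinite order. The symbol $O$ hides absolute constants. The symbol $\TO$ also hides powers of the logarithmic factor $\iota$ defined in \eqref{eq:par}.

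\section{Preliminaries}\label{sec:pre}

We consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\cA$ and horizon $H$. Playing $z=(s,a)$ at stage $h$ produces a reward and a next state $(R,s')$. Given the past, their joint law depends only on $(h,z)$. Let $r_h(z)=\E[R\mid z]$ and $P_hf(z)=\E[f(s')\mid z]$. The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ are defined as usual, and all value functions vanish at stage $H+1$.

\begin{defn}[Linear MDP \cite{jin20}]
There is a known map $\phi:\mathcal S\times\cA\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that, for every $h$ and every bounded measurable $f$,
\[
r_h=\langle\phi,\theta_h\rangle\in[0,1],\qquad P_hf=\langle\phi,\mu_hf\rangle,
\]
where $\|\theta_h\|_2\le\sqrt d$ and $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$.
\end{defn}

This normalization corresponds to $\mathcal H=H$ in \cite{ls}, and all our comparisons are made in it.

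\begin{asmp}[One bounded moment]\label{as}
For known $p\in[2,\infty]$ and $\nu\ge0$, we have $\E[|R-r_h(z)|^p\mid z]\le\nu^p$ for all $h$ and $z$. For $p=\infty$ this means $|R-r_h(z)|\le\nu$.
\end{asmp}

\paragraph{Learning protocol}
In episode $k\in[K]$ the agent sees an initial state $s_{1,k}$, selects a deterministic Markov policy $\pi_k$ and runs it. The state $s_{1,k}$ may depend on the history. We call the initial states \emph{oblivious} if the whole sequence is fixed in advance, although unknown to the agent. The regret is $\Reg(K)=\sum_k(V_1^*-V_1^{\pi_k})(s_{1,k})$. We assume $K\ge\max\{d,2\}$, since otherwise our bounds follow from $\Reg(K)\le HK$. The variance met at stage $h$ is
\[
\Lambda_h=\sum_{k=1}^K\E^{\pi_k}\big[\sigma_h^2(s_h,a_h)\mid s_1=s_{1,k}\big],\qquad
\sigma_h^2(z)=\Var\big(R+V_{h+1}^*(s')\mid z\big).
\]

\section{Variance-aware Weights without a Variance Model}\label{sec:w}

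\subsection{Algorithm Description}

A weighted ridge regression has Gram matrix $\lambda I+\sum_iw_i\phi_i\phi_i^\top$, and its noise is governed by $\sum_iw_i^2\sigma_i^2\phi_i\phi_i^\top$. The algorithms of \cite{he23,ls,zhao26} enforce $w_i\le\sigma_i^{-2}$ for every $i$, so they must predict each variance. It is enough, however, that the first matrix dominate the second. We enforce this directly, with $\sigma_i^2$ replaced by an observable proxy $Z_i$ that is revealed only after $w_i$ is chosen.

Given a stream $(\phi_i,Z_i,W_i)$, in which the numbers $W_i$ drive a step size, put
\begin{gather}
\Sigma_{(i)}=\lambda I+\sum_{t<i}w_t\phi_t\phi_t^\top,\qquad
D_{(i)}=\Sigma_{(i)}-\sum_{t<i}w_t^2Z_t\phi_t\phi_t^\top,\nonumber\\
\eta_i=\Big(\Gamma^2+\sum_{t<i}W_t\Big)^{-1/2},\qquad
w_i=\min\Big\{\frac{\eta_i}{\|\phi_i\|_{D_{(i)}^{-1}}},\ \frac{K\eta_i^2}{d}\Big\}.\label{eq:w}
\end{gather}
The matrix $D_{(i)}$ is the unused noise budget. When it runs low in some direction, observations in that direction receive less weight. The second entry of the minimum will control the bias from clipping the rewards.

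\subsection{Analysis}

\begin{thm}\label{thm:w}
Let $n\le K$, $0<\lambda\le1$ and $\Gamma\ge\lambda^{-1/2}$. Suppose that $\|\phi_i\|_2\le1$, $0\le Z_i\le\Gamma^2/2$ and $Z_i/d\le W_i\le\Gamma^2$ for $i\in[n]$. Then $0\prec D_{(i)}\preceq\Sigma_{(i)}$ for all $i\le n+1$, and
\[
\sum_{i=1}^n\eta_i^2W_i\le2\log(1+K),\qquad
\sum_{i=1}^n\|\phi_i\|_{\Sigma_{(i)}^{-1}}\le11\,d\log\Big(1+\frac{K^2}\lambda\Big)\Big(\Gamma^2+\sum_{i=1}^nW_i\Big)^{1/2}.
\]
\end{thm}

The theorem is deterministic. With $W_i=Z_i/d$, the sum of widths is of order $\sqrt{d\sum_iZ_i}+d\Gamma$ up to a logarithm. The first term is what inverse-variance weights would give if each $Z_i$ were known beforehand.

\section{Variance-aware Regret for Linear MDPs}\label{sec:mdp}

\subsection{High-level Algorithm Description}

CALVI assigns each episode to one of $L$ accuracy layers. Within the layer it assigns the episode at random to one of the groups $0,1,\dots,m$. Group $0$ determines the weights, the bonus and a strongly optimistic function $\oQ^\ell$, whose greedy policy is played. Groups $1,\dots,m$ are held out. They produce a mildly optimistic function $\hQ^\ell$, which only the next layer uses.

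The excess of $\oV^\ell$ over $V^*$ is at least nine times that of $\hV^\ell$. Extrapolating from the two therefore gives a lower bound on $V^*$. This lower bound decides when an initial state may pass to a finer layer.

\subsection{Detailed Algorithm Description}

There are two modes. In the \emph{general mode}, $\gamma=d$ and $A_0=1$. In the \emph{oblivious mode}, $\gamma=1$ and $A_0=|\cA|$. For a large absolute constant $c_0$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\iota=\big\lceil c_0\log\big(2dHK(1+\nu)A_0/\delta\big)\big\rceil,\quad m=2\iota+1,\quad L=\lceil\log_2K\rceil,\quad\beta=360\sqrt\iota,\\
H_h=H-h+1,\quad B=10H,\quad\epsilon_\ell=2^{-\ell}B,\quad\lambda=1/(dB^2),\quad\kappa=d^3H\iota^5,\\
\tau=1+\nu(K/d)^{1/p},\quad\zeta=d\tau^2/K,\quad\Gamma=7\sqrt\iota\,\tau+2\kappa B.
\end{gathered}
\end{equation}

\paragraph{Value functions}
Each layer $\ell\in\{0,\dots,L\}$ starts with $\hQ_h^\ell=H_h$ and $\oQ_h^\ell=10H_h$. Layer $0$ never changes. Let $\hV_h^\ell$ and $\oV_h^\ell$ be the maxima over actions, and define the lower estimate and the width by
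\[
\uV_h^\ell=\tfrac18\big(9\hV_h^\ell-\oV_h^\ell\big)_+,\qquad
G_h^\ell=\big(\max\{\oV_h^\ell,\oV_h^{\ell-1}\}-\uV_h^{\ell-1}\big)_+ .
\]

\paragraph{Variance proxies and weights}
Fix $\ell\ge1$ and $h$, and suppress them in the notation. For an episode $i$ of layer $\ell$, let $z_i=(s_i,a_i)$, $R_i$ and $s_i'$ be its stage-$h$ data, and let $\phi_i=\phi(z_i)$. Using the functions in force during that episode, set
\begin{gather*}
\tR_i=(R_i)_{[-\tau-H,\,\tau+H]},\qquad
X_i=\big(\tR_i+\oV_{h+1}^\ell(s_i')-\oV_h^\ell(s_i)\big)^2+\tau^2\one\{\tR_i\ne R_i\},\\
Z_i=X_i+\kappa\,G_{h+1}^\ell(s_i')^2+\zeta,\qquad W_i=(Z_i+\gamma X_i)/d .
\end{gather*}
Every episode of the layer receives $\eta_i$ and $w_i$ from \eqref{eq:w}, with the sums running over the earlier episodes of \emph{group $0$} of that layer. Let $\cI_j$ be the set of past episodes of the layer in group $j$, and put
\[
\Sigma_j=\lambda I+\sum_{i\in\cI_j}w_i\phi_i\phi_i^\top,\qquad
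\LS_j[y_i](z)=\phi(z)^\top\Sigma_j^{-1}\sum_{i\in\cI_j}w_i\phi_iy_i .
\]

\paragraph{Refreshing a layer}
Let $Y_i=\tR_i$ in the general mode and $Y_i=R_i$ in the oblivious mode. To refresh layer $\ell$, compute for $h=H,\dots,1$:
\begin{align}
b_h^\ell&\leftarrow\beta\|\phi\|_{\Sigma_0^{-1}},\nonumber\\
\hQ_h^\ell&\leftarrow\Big(\operatorname*{median}_{j\in[m]}\LS_j\big[Y_i+\hV_{h+1}^\ell(s_i')\big]+b_h^\ell\Big)_{[0,H_h]},\label{eq:hat}\\
\oQ_h^\ell&\leftarrow\min\Big\{\oQ_h^\ell,\ \Big(\hQ_h^{\ell-1}+\LS_0\big[(\oV_{h+1}^\ell-\hV_{h+1}^{\ell-1})(s_i')\big]+19b_h^\ell\Big)_+\Big\}.\label{eq:bar}
\end{align}
All operations are pointwise in $(s,a)$.

\paragraph{Algorithm 1 (CALVI)}
Refresh layers $1,\dots,L$ in this order. Then, for $k=1,\dots,K$:
\begin{enumerate}
\item Let $\ell$ be the least index in $[L-1]$ with $(\oV_1^\ell-\uV_1^{\ell-1})(s_{1,k})>\epsilon_\ell$, or $\ell=L$ if there is none.
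\item Play the greedy policy $\pi_k$ of $\oQ^\ell$, breaking ties by a fixed rule.
\item Draw $j$ uniformly from $\{0,\dots,m\}$, and add the episode to group $j$ of layer $\ell$.
\item If $\det\Sigma_0$ has more than doubled at some stage of layer $\ell$ since that layer was last refreshed, refresh layers $\ell,\dots,L$ in this order.
\end{enumerate}

\subsection{Regret Analysis}

\begin{thm}\label{thm:main}
Let a linear MDP satisfy Assumption \ref{as}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, CALVI has
\[
\Reg(K)=\TO\Big(\sqrt{\gamma d}\,\sum_{h=1}^H\sqrt{\Lambda_h}+\nu Hd^{1-1/p}K^{1/p}+d^4H^4\Big).
\]
This holds in the general mode $(\gamma=d)$ for arbitrary initial states, and in the oblivious mode $(\gamma=1)$ for oblivious initial states.
\end{thm}

\paragraph{The quantity $\cG^*$}
Let $\mathcal V^2$ bound the variance of the return $\sum_hR_h$ for every policy and initial state, and put $\cG^*=\min\{K^{-1}\sum_h\Lambda_h,\mathcal V^2\}$. When rewards are independent of next states, this is the quantity of \cite{ls}.

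\begin{cor}\label{cor}
On the event of Theorem \ref{thm:main},
\[
\Reg(K)=\TO\big(\sqrt{\gamma dHK\cG^*}+\nu Hd^{1-1/p}K^{1/p}+d^4H^4\big).
\]
\end{cor}

The bounds on $\Var(R)$ and $\Var(R^2)$ assumed in \cite{ls} imply Assumption \ref{as} with $p=4$. This gives the improvement of \eqref{eq:ls} stated in the introduction.

\paragraph{The price of heavy tails}
An action that has looked deterministic so far may hide a rare large reward. The next theorem quantifies the cost of guarding against this.

\begin{thm}\label{thm:low}
There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge2$, $p\in[2,\infty)$, $\nu>0$ and $C\ge\sqrt d$. Put $F=\min\{C^2,\,dH+C\}$, and let $K\ge c_1(1+\nu^2)F$. Suppose that an algorithm guarantees
\[
\Reg(K)\le C\sum_{h=1}^H\sqrt{\Lambda_h}+T\qquad\text{with probability at least }0.9
\]
on every MDP with one state, $d$ actions and one-hot features that satisfies Assumption \ref{as}. Then
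\[
T\ge c_2\,\nu Hd\,(K/F)^{1/p}.
\]
\end{thm}

For $C=\TO(\sqrt d)$, this matches the middle term of Theorem \ref{thm:main} in all of $\nu,H,d,K$, up to logarithms. For $C=\TO(d)$ it matches up to a further factor $\min\{d,H\}^{1/p}$. The hard instances are tabular, so at $p=4$ they satisfy the assumptions of \cite{ls}. Taking $C=\TO(d\sqrt H)$ shows that the exponent $1/4$ in \eqref{eq:ls} cannot be lowered. At $p=2$ the theorem says that a variance bound $\nu^2$ alone forces a term of order $\nu\sqrt K$ in the guarantee.

\subsection{Other Regret Bounds}

\paragraph{Worst-case regret}
One may always take $\mathcal V^2=2H^2+2H\nu^2$. With finite variance alone, Corollary \ref{cor} therefore gives $\TO(\sqrt{\gamma dH^3K}+\nu H\sqrt{\gamma dK}+d^4H^4)$. For $\gamma=d$ the first term matches the lower bound of \cite{zhou21}, whose instances have exponentially many actions. For $\gamma=1$ and $d=|\mathcal S||\cA|$ it matches the tabular lower bound $\sqrt{|\mathcal S||\cA|H^3K}$ of \cite{dom}. The $\sqrt d$ rate needs some restriction on the initial states, because adaptive contexts force regret $\Omega(|\cA|^{1/4}\sqrt{dK})$ already in linear bandits with $2\le|\cA|\le d$ and $K\ge d^2$ \cite{tjin}.

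\paragraph{Realized variances}
By Lemma \ref{lem:sc}, with high probability $\Lambda_h$ is at most twice the sum of $\sigma_h^2$ over the visited pairs, plus $\TO((\nu+H)^2)$. Theorem \ref{thm:main} thus also holds for realized variances, the form used in \cite{zhao26}.

\subsection{Computational Complexity}

Since $w_i\le K$, each pair $(\ell,h)$ triggers at most $d\log_2(1+K^2/\lambda)$ refreshes. Hence each layer is refreshed at most $J=dH\iota^2$ times. Evaluating $\oQ_h^\ell$ at one pair costs $\TO(Jd^2)$ operations, and a refresh needs $O(HK|\cA|)$ such evaluations. These dominate the running time, which is $\TO(d^4H^3|\cA|K)$, as for the least-squares algorithms of \cite{he23,zhao26}.

\section{Related Work}\label{sec:rel}

\paragraph{Variance-aware regret for linear MDPs}
The closest results are \cite{ls,huang,zhao26}. We reuse several ideas from this line of work. Monotone value functions with rare updates are from \cite{he23}, and the determinant criterion is from \cite{aps}. Over-optimistic value functions appear in \cite{hu,voql}. Isolating $V^*$, and inflating the variance of the remainder to pay for a covering argument, is due to \cite{hu,he23,voql}. Update \eqref{eq:bar} is a reference--advantage decomposition \cite{zzj}. The final self-bounding step follows the pattern of \cite{ls}.

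\paragraph{Unknown variances and finite action sets}
Accuracy layers go back to \cite{auer,chu}. They were used for linear MDPs in \cite{flute}, and were combined with a median of regressions for heavy-tailed bandits in \cite{xue}. For bounded noise of unknown total variance $\Lambda$, the linear bandit algorithm of \cite{save} has leading term $d\sqrt\Lambda$, and that of \cite{jia} has $\sqrt{|\cA|d\Lambda}$. Simple regret with observed variances and a fixed action set is treated in \cite{hzhao26}.

\paragraph{Adaptation under heavy tails}
For contextual bandits, Ye et al.\ \cite{ye} avoid a $K^{1/4}$ term by assuming that the variance of the squared noise is at most a constant multiple of the variance of the noise. Theorem \ref{thm:low} shows that a fourth-moment bound alone would not suffice. Its proof uses the rare large rewards familiar from \cite{bcl} and from lower bounds for unknown moment parameters \cite{gen24,gen26}.

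\paragraph{Weights and matrix concentration}
Weights inversely proportional to the uncertainty were used against corruptions in \cite{he22}. The matrix $D$ is modeled on the barriers of \cite{bss} and their online form \cite{cmp}. A Freedman-type inequality with a changing normalization was recently proved in \cite{gor}. Lemma \ref{lem:mat} is a Chernoff-type statement of the same kind, which we prove directly. The dominating measure in Lemma \ref{lem:noise} is the coverability of linear MDPs \cite{xie}, obtained from a barycentric spanner \cite{ak}.

\section{Conclusion}\label{sec:con}

Variance-aware regret in linear MDPs needs no model of the variance. A bound on one moment of order $p\ge2$ suffices, at an unavoidable additive cost proportional to $K^{1/p}$. We do not claim that the remainder $d^4H^4$ is optimal, and in the general mode a factor $\min\{d,H\}^{1/p}$ separates our upper and lower bounds on the tail term. CALVI also needs to know $p$, $\nu$ and $K$.

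\appendix
\section*{Appendix}

\paragraph{Overview}
Appendix \ref{ap:w} analyzes the weights. Appendix \ref{ap:main} proves the regret bound from three concentration lemmas, whose proofs are in Appendix \ref{ap:om}. Appendix \ref{ap:low} proves the lower bound, and Appendix \ref{ap:aux} supplies the martingale inequalities.

\section{Proof of Theorem \ref{thm:w}}\label{ap:w}

Clearly $D_{(i)}\preceq\Sigma_{(i)}$. Suppose $D_{(i)}\succ0$, and let $u_i=\|\phi_i\|_{D_{(i)}^{-1}}$. Since $w_iu_i\le\eta_i$ and $\eta_i^2Z_i\le1/2$,
\begin{equation}\label{eq:det}
\frac{\det D_{(i+1)}}{\det D_{(i)}}=1+w_iu_i^2-w_i^2u_i^2Z_i\ge(1+w_iu_i^2)(1-\eta_i^2Z_i)>0 .
\end{equation}
The update has rank one, so $D_{(i+1)}\succ0$.

We use $x\le2\log(1+x)$ on $[0,1]$. As $1+\eta_i^2W_i=\eta_i^2/\eta_{i+1}^2$, telescoping gives $\sum_i\eta_i^2W_i\le2\log(1+K)$. Hence $\sum_i\eta_i^2Z_i\le2d\log(1+K)$. Also $w_i\le K$, so $D_{(n+1)}\preceq(\lambda+K^2)I$. Take logarithms in \eqref{eq:det} and use $-\log(1-x)\le2x$ on $[0,1/2]$. This gives
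\[
\sum_i\log(1+w_iu_i^2)\le d\log(1+K^2/\lambda)+4d\log(1+K).
\]

Let $v_i=\|\phi_i\|_{\Sigma_{(i)}^{-1}}$. Then $v_i\le u_i$ and $\eta_iv_i\le1$. If the first entry attains the minimum in \eqref{eq:w}, then $w_iu_i^2=\eta_iu_i\ge\eta_iv_i$. Otherwise $\eta_iu_i\le d/K$. In both cases
\[
\eta_iv_i\le d/K+2\log(1+w_iu_i^2).
\]
Summing gives $\sum_i\eta_iv_i\le11d\log(1+K^2/\lambda)$. Since $\eta_i\ge\eta_{n+1}$, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\paragraph{Conventions}
We take $c_0$ so large that each of the finitely many polynomials in $d,H,K,\nu,A_0,1/\delta,\iota$ arising below is at most $e^{\iota/4}$. A \emph{version} of a layer is the set of functions produced by one refresh. A superscript $(i)$ marks the version in force during episode $i$.

For fixed $(\ell,h)$, let $\bar X_i,\bar Z_i,\bar W_i$ be the conditional means of $X_i,Z_i,W_i$ given the history up to $z_i$. From \eqref{eq:par},
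\[
Z_i\le4\tau^2+2\kappa B^2\le Z_{\max}:=\Gamma^2/(12\iota),\qquad W_i\le2Z_i\le\Gamma^2 .
\]
So Theorem \ref{thm:w} applies to group $0$. Since $\Sigma_0$ only grows, at all times and for every past episode $i$ of the layer,
\begin{equation}\label{eq:cal}
\sum_{t\in\cI_0}w_t^2Z_t\phi_t\phi_t^\top\preceq\Sigma_0,\qquad w_i\|\phi_i\|_{\Sigma_0^{-1}}\le\eta_i\le1/\Gamma .
\end{equation}
Moreover $|R-\tR|\le|R-r_h|\one\{|R-r_h|>\tau\}$. For finite $p$ this gives
\begin{equation}\label{eq:tail}
\E[(R-\tR)^2\mid z]\le\tau^2(\nu/\tau)^p\le\zeta,
\end{equation}
and for $p=\infty$ the left side is zero.

\subsection{High-Probability Events}

The first lemma transfers the properties of group $0$ to conditional means and to all groups.

\begin{lem}\label{lem:tr}
With probability at least $1-\delta/4$, for all $\ell,h$, all $0\le j\le m$ and at all times,
\begin{equation}\label{eq:tr}
\Sigma_0\preceq10\Sigma_j,\qquad
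\sum_{i\in\cI_j}w_i^2\bar Z_i\phi_i\phi_i^\top\preceq10\Sigma_0,\qquad
\sum_{i\in\cI_j}\eta_i^2\bar W_i\le9\iota .
\end{equation}
\end{lem}

Each of the next two lemmas holds on this event, outside a further event of probability at most $\delta/4$.

\begin{lem}\label{lem:cov}
The following holds for all $\ell,h,j$ and at all times. Let $f$ be the difference of two functions taken from $V_{h+1}^*$ and the versions of $\hV_{h+1},\oV_{h+1}$ in any layers. If $\kappa P_hf^2(z_i)\le\bar Z_i$ for all $i\in\cI_j$, then
\[
\Big\|\sum_{i\in\cI_j}w_i\phi_i\big(f(s_i')-P_hf(z_i)\big)\Big\|_{\Sigma_0^{-1}}\le13 .
\]
\end{lem}

The main noise term of group $j$ is
\[
\xi_j=\Sigma_j^{-1}\sum_{i\in\cI_j}w_i\phi_i\big(Y_i+V_{h+1}^*(s_i')-Q_h^*(z_i)\big).
\]

\begin{lem}\label{lem:noise}
There are random sets $\cN_h\subseteq\mathcal S$, with $\cN_{H+1}=\emptyset$, that have the following properties.
\begin{enumerate}
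\item No initial state lies in $\cN_1$, and $P_h(\cN_{h+1}\mid z)\le\rho:=e^{-\iota/2}$ for all $h$ and $z$.
\item Fix any $\ell,h$ and any time at which every past episode $i$ of layer $\ell$ satisfies
\begin{equation}\label{eq:E}
\kappa P_h\big(\oV_{h+1}^{\ell,(i)}-V_{h+1}^*\big)^2(z_i)\le\bar Z_i .
\end{equation}
Then for each $z=(s,a)$ with $s\notin\cN_h$, more than half of the indices $j\in[m]$ satisfy
\[
|\phi(z)^\top\xi_j|\le220\sqrt\iota\,\|\phi(z)\|_{\Sigma_0^{-1}} .
\]
\end{enumerate}
\end{lem}

We work on the events of these three lemmas. A state is \emph{good} at stage $h$ if it lies outside $\cN_h$. We write $x\la y$ for $x\le y+O(H^2\rho)$.

\subsection{Optimism and Extrapolation}

For a version of a layer, define the surpluses
\[
e_h=\hQ_h-r_h-P_h\hV_{h+1},\qquad\bar e_h=\oQ_h-r_h-P_h\oV_{h+1}.
\]
Both are bounded by $B$ in absolute value. Call the version \emph{valid from stage $h$} if, at every stage $t\ge h$, every good state and every action,
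\[
e_t\ge0,\qquad\text{and either }\ \oQ_t=10H_t\ \text{ or }\ \bar e_t\ge9e_t .
\]
Either alternative implies $\bar e_t\ge0$. Layer $0$ is valid from stage $1$. Validity is an exact property, so the constants hidden in $\la$ will not accumulate over layers or versions.

\begin{lem}\label{lem:ex}
Let a version be valid from stage $h$. At every good state $s$ of stage $h$, and for every policy $\pi$:
\begin{enumerate}
\item[(i)] $V_h^*\la\hV_h\la\oV_h$;
\item[(ii)] $9\,\E^\pi[\sum_{t\ge h}e_t(s_t,a_t)\mid s_h=s]\la\oV_h-V_h^\pi$;
\item[(iii)] $0\la V_h^*-\uV_h\la(\oV_h-V_h^*)/8$;
\item[(iv)] $\E^\pi[(\oV_t-V_t^\pi)(s_t)\mid s_h=s]\la\oV_h-V_h^\pi$ for all $t\ge h$.
\end{enumerate}
\end{lem}

\begin{proof}
At every state $s$, with $z=(s,\pi_t(s))$,
\begin{equation}\label{eq:step}
(\hV_t-V_t^\pi)(s)\ge e_t(z)+P_t(\hV_{t+1}-V_{t+1}^\pi)(z),
\end{equation}
with equality for the greedy policy. The same holds for $(\oV,\bar e)$. Each later state fails to be good with probability at most $\rho$. Iterating \eqref{eq:step} therefore gives (iv). With $\pi=\pi^*$ it also gives $V_h^*\la\hV_h$ and $V_h^*\la\oV_h$.

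Let $E_t(s)=\E^\pi[\sum_{t'\ge t}e_{t'}\mid s_t=s]$ and $\Psi_t=\oV_t-V_t^\pi-9E_t$. By \eqref{eq:step}, $E_t\le\hV_t-V_t^\pi\le H_t$ everywhere, so $\Psi_t\ge-B$ everywhere. At a good state there are two cases. If $\oQ_t(z)=10H_t$, then $\Psi_t(s)\ge0$. Otherwise $\bar e_t(z)\ge9e_t(z)$, and so $\Psi_t(s)\ge P_t\Psi_{t+1}(z)$. Backward induction gives $\Psi_t\ge-H_tB\rho$ on good states, which is (ii).

For the greedy policy $\pi$ of $\hQ$ we have $E_h=\hV_h-V_h^\pi$. Then (ii) reads
\[
9\hV_h-\oV_h\la8V_h^\pi\le8V_h^* .
\]
This gives $\uV_h\la V_h^*$. Together with $V_h^*\la\oV_h$, it also gives $\hV_h\la\oV_h$. Finally $9V_h^*-\oV_h\la9\hV_h-\oV_h\le8\uV_h$, which completes (iii).
\end{proof}

\begin{lem}\label{lem:valid}
Every version of every layer $\ell\ge1$ satisfies, at all stages, good states and actions,
\[
0\le e_h^\ell\le2b_h^\ell,\qquad\bar e_h^\ell\le e_h^{\ell-1}+20b_h^\ell,\qquad
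\text{and either }\ \oQ_h^\ell=10H_h\ \text{ or }\ \bar e_h^\ell\ge18b_h^\ell .
\]
Here $e_h^{\ell-1}$ refers to the version used in the refresh. In particular, every version is valid from stage $1$.
\end{lem}

\begin{proof}
We use induction over the refreshes in chronological order, and backward over $h$ within a refresh. Consider stage $h$ of a refresh of layer $\ell$. The new version is valid from stage $h+1$, and all earlier versions are valid.

\emph{Step 1: old widths dominate new errors.} Fix a past episode $i$ of layer $\ell$ and a good state at stage $h+1$. The functions $\oV$ decrease from one version to the next. By this and Lemma \ref{lem:ex}(i),(iii), the values of $V^*$, $\hV^\ell$, $\oV^\ell$, $\hV^{\ell-1}$ and $\oV^{\ell,(i)}$ all lie, up to $O(H^2\rho)$, between
\[
\uV^{\ell-1,(i)}\qquad\text{and}\qquad\max\{\oV^{\ell,(i)},\oV^{\ell-1,(i)}\}.
\]
So any difference $f$ of two of them satisfies $|f|\la G_{h+1}^{\ell,(i)}$ on good states. Both $|f|$ and the width are at most $B$ everywhere. Since $\zeta\ge1/K$,
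\[
\kappa P_hf^2(z_i)\le\kappa P_h\big(G_{h+1}^{\ell,(i)}\big)^2(z_i)+O(\kappa H^3\rho)\le\bar Z_i .
\]
Thus Lemma \ref{lem:cov} applies to $\hV_{h+1}^\ell-V_{h+1}^*$ and to $\oV_{h+1}^\ell-\hV_{h+1}^{\ell-1}$, and \eqref{eq:E} holds.

\emph{Step 2: the function $\hQ$.} Let $f=\hV_{h+1}^\ell-V_{h+1}^*$ and $\theta=\theta_h+\mu_h\hV_{h+1}^\ell$. Then $\|\theta\|_2\le\lambda^{-1/2}$, so $\|\lambda\theta\|_{\Sigma_0^{-1}}\le1$. The $j$-th regression in \eqref{eq:hat} differs from $\phi^\top\theta=r_h+P_h\hV_{h+1}^\ell$ by
\[
\phi^\top\xi_j+\phi^\top\Sigma_j^{-1}\Big(\sum_{i\in\cI_j}w_i\phi_i\big(f(s_i')-P_hf(z_i)\big)-\lambda\theta\Big).
\]
By $\Sigma_j^{-1}\preceq10\Sigma_0^{-1}$ and Lemma \ref{lem:cov}, the second term is at most $140\|\phi\|_{\Sigma_0^{-1}}$ in absolute value. By Lemma \ref{lem:noise}, at a good state more than half of the regressions have error at most $b_h^\ell$. Hence so does their median. Since $\phi^\top\theta\in[0,H_h]$, we get $0\le e_h^\ell\le2b_h^\ell$.

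\emph{Step 3: the function $\oQ$.} The same computation, without $\xi_j$, shows that the regression in \eqref{eq:bar} is within $b_h^\ell$ of $P_h(\oV_{h+1}^\ell-\hV_{h+1}^{\ell-1})$. At a good state $e_h^{\ell-1}\ge0$. So the second entry of the minimum lies in the interval
\[
r_h+P_h\oV_{h+1}^\ell+e_h^{\ell-1}+[18b_h^\ell,\,20b_h^\ell].
\]
This proves the upper bound on $\bar e_h^\ell$. It also proves the last claim when the second entry attains the minimum. If the old value attains it, the claim is inherited, because $\oV_{h+1}^\ell$ and $b_h^\ell$ have not increased.
\end{proof}

\subsection{Regret Analysis}

Let $\E_k$ denote expectation over episode $k$, given the past and $s_{1,k}$. For an episode $k$ of layer $\ell$, put $U_k=\E_k\sum_hb_h^\ell(s_h,a_h)$, and let $W_{k,h}$ be its variable $W$ at stage $h$.

\begin{lem}\label{lem:ep}
For every episode $k$, we have $(V_1^*-V_1^{\pi_k})(s_{1,k})=O(U_k+H/K)$. Moreover, for every $h$,
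\[
d\,\E_kW_{k,h}=O\big(\gamma\,\E_k\sigma_h^2(s_h,a_h)+\zeta+\kappa H(U_k+H/K)\big).
\]
\end{lem}

\begin{proof}
Write $\pi=\pi_k$, and evaluate all stage-$1$ functions at the good state $s_{1,k}$. Put $\Delta=\oV_1^\ell-V_1^\pi$ and $\Delta'=\oV_1^{\ell-1}-V_1^\pi$. By Lemma \ref{lem:ex}(i), $V_1^*-V_1^\pi\la\Delta$.

We have $\oV_1^{\ell-1}-V_1^*\la\epsilon_{\ell-1}=2\epsilon_\ell$. For $\ell=1$ this holds because $\epsilon_0=B$. For $\ell>1$ it holds because layer $\ell-1$ was not selected and $\uV_1^{\ell-2}\la V_1^*$. Hence $\Delta'\la2\epsilon_\ell+\Delta$.

The policy $\pi$ is greedy for $\oQ^\ell$, and layer $\ell$ is refreshed whenever layer $\ell-1$ is. Lemmas \ref{lem:valid} and \ref{lem:ex}(ii) therefore give
\[
\Delta=\E_k\sum_h\bar e_h^\ell\la20U_k+\E_k\sum_he_h^{\ell-1}\la20U_k+\tfrac19(2\epsilon_\ell+\Delta).
\]
So $\Delta\la\frac{45}2U_k+\epsilon_\ell/4$. If $\ell<L$, the selection rule and Lemma \ref{lem:ex}(iii) give
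\[
\epsilon_\ell<(\oV_1^\ell-V_1^*)+(V_1^*-\uV_1^{\ell-1})\la\Delta+\epsilon_\ell/4,
\]
whence $\epsilon_\ell\la45U_k$. If $\ell=L$, then $\epsilon_\ell\le B/K$. In both cases $\Delta$ and $\Delta'$ are at most $O(U_k+H/K)$, which proves the first claim.

For the second claim, consider the three variables
\[
g_1=|\oV_{h+1}^\ell-V_{h+1}^*|(s_{h+1}),\qquad g_2=|\oV_h^\ell(s_h)-Q_h^*(s_h,a_h)|,\qquad g_3=G_{h+1}^\ell(s_{h+1}).
\]
On good states, Lemma \ref{lem:ex}(i),(iii) give
\begin{gather*}
g_1\la(\oV_{h+1}^\ell-V_{h+1}^\pi)(s_{h+1}),\qquad g_2\la(\oV_h^\ell-V_h^\pi)(s_h),\\
g_3\la(\oV_{h+1}^\ell-V_{h+1}^\pi)(s_{h+1})+\tfrac98(\oV_{h+1}^{\ell-1}-V_{h+1}^\pi)(s_{h+1}).
\end{gather*}
By Lemma \ref{lem:ex}(iv), each has mean $O(U_k+H/K)$. Each is at most $B$, so each has second moment $O(H(U_k+H/K))$.

Let $\varepsilon=R+V_{h+1}^*(s_{h+1})-Q_h^*(s_h,a_h)$. The number $Q_h^*(s_h,a_h)-V_{h+1}^*(s_{h+1})$ lies in $[-H,H]$. Hence replacing $R$ by $\tR$ cannot increase $|\varepsilon|$, and $\tR\ne R$ implies $|\varepsilon|>\tau$. It follows that $X\le4\varepsilon^2+3g_1^2+3g_2^2$. Now use $dW=(1+\gamma)X+\kappa g_3^2+\zeta$ and $\gamma\le\kappa$.
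\end{proof}

\paragraph{Putting the pieces together}
Fix $\ell$, and let $U$ be the sum of $U_k$ over its episodes. For each $h$, apply Lemma \ref{lem:sc}(ii) to the variables
\[
\one\{k\in\cI_0\}\,b_h^{\ell,(k)}(z_k)/(\beta\sqrt dB)\qquad\text{and}\qquad\one\{k\in\cI_0\}\,W_{k,h}/\Gamma^2,
\]
which lie in $[0,1]$. Outside an event of probability $\delta/4$, we get for all $\ell$ and $h$
\begin{gather*}
\sum_{k\text{ in layer }\ell}\E_kb_h^{\ell,(k)}\le2(m+1)\Big(\sum_{k\in\cI_0}b_h^{\ell,(k)}(z_k)+\iota\beta\sqrt dB\Big),\\
\sum_{k\in\cI_0}W_{k,h}\le2\sum_{k\text{ in layer }\ell}\E_kW_{k,h}+\iota\Gamma^2 .
\end{gather*}

At the start of an episode, $\det\Sigma_0$ is at most twice its value at the last refresh. Since $\Sigma_0$ only grows, the matrix itself is at most twice its value at that refresh. Thus $b_h^{\ell,(k)}\le\sqrt2\beta\|\phi\|_{\Sigma_0^{-1}}$, with $\Sigma_0$ taken at the start of episode $k$. Apply Theorem \ref{thm:w} and Lemma \ref{lem:ep}, and note that $K\zeta+\kappa H^2\le2d\Gamma^2$. We obtain
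\[
U=\TO\Big(dH\Gamma+d\sum_h\Big(\sum_{k\in\cI_0}W_{k,h}\Big)^{1/2}\Big)
=\TO\Big(dH\Gamma+\sqrt{\gamma d}\sum_h\sqrt{\Lambda_h}+\sqrt{d\kappa H^3U}\Big).
\]
Solving for $U$ gives $U=\TO(\sqrt{\gamma d}\sum_h\sqrt{\Lambda_h}+dH\tau+d\kappa H^3)$. Here $dH\tau=dH+\nu Hd^{1-1/p}K^{1/p}$ and $d\kappa H^3=\TO(d^4H^4)$. Summing over the $L$ layers and using the first claim of Lemma \ref{lem:ep} proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor}}

By Cauchy--Schwarz, $\sum_h\sqrt{\Lambda_h}\le\sqrt{H\sum_h\Lambda_h}$. This handles the first entry of the minimum in $\cG^*$.

For the second entry, fix a policy $\pi$ and an initial state, and let $g_h=V_h^*(s_h)-Q_h^*(s_h,a_h)\ge0$. The martingale differences $R_h+V_{h+1}^*(s_{h+1})-Q_h^*(s_h,a_h)$ sum to $\sum_hR_h+\sum_hg_h-V_1^*$. Also $\E[\sum_{t\ge h}g_t\mid s_h]=(V_h^*-V_h^\pi)(s_h)\le H$. Therefore
\[
\sum_h\E\sigma_h^2\le2\mathcal V^2+2\E\Big(\sum_hg_h\Big)^2\le2\mathcal V^2+4\E\sum_hg_h\sum_{t\ge h}g_t\le2\mathcal V^2+4H(V_1^*-V_1^\pi).
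\]
Hence $\sum_h\Lambda_h\le2K\mathcal V^2+4H\Reg(K)$. Substituting this and solving for $\Reg(K)$ adds only $\TO(\gamma dH^2)$.\qed

\section{Proof of Theorem \ref{thm:low}}\label{ap:low}

Let $N=d-1$. We will choose a number $u\ge1$ with $u=O(F)$, and set
\[
n=K/u,\qquad M=\nu n^{1/p},\qquad\Delta=M/(2n).
\]
For large $c_1$ we have $n\ge1+\nu^2$, and so $2\Delta\le1$.

At each stage one action pays $\Delta$ deterministically. The other $HN$ stage--action pairs are called \emph{cells}. An ordinary cell pays $0$. A \emph{planted} cell pays $M$ with probability $1/n$ and $0$ otherwise. It has mean $2\Delta$, variance at most $M^2/n$, and $p$-th central moment at most $M^p/n=\nu^p$.

Each stage will have at most one planted cell. Regret is additive over stages. Each pull of an ordinary cell costs at least $\Delta$, and so does each episode in which a given planted cell is not pulled. We draw the rewards of each planted cell in advance, and call the cell \emph{silent} if its first $\lfloor n/10\rfloor$ rewards are zero. This has probability at least $0.9$. Put $u_0=(1600C)^2$.

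\paragraph{Case 1: $u_0>HN$}
Take $u=4(HN+C)$, which is $O(F)$ in this case. Suppose that $T<HNM/200$. With no planted cell, every $\Lambda_h$ is zero. So with probability at least $0.9$, cells are pulled at most $T/\Delta<HNn/100$ times in total. On that event at most a tenth of the cells are pulled more than $n/10$ times. Hence some fixed cell is pulled at most $n/10$ times with probability at least $0.81$.

Plant that cell, and couple the two runs. With probability at least $0.81\cdot0.9>0.7$, the cell is silent and is pulled at most $n/10$ times. Then $\Reg(K)\ge\Delta K/2=M(HN+C)$, while $\sum_h\sqrt{\Lambda_h}\le M$. The guarantee forces $T\ge HNM$, a contradiction.

\paragraph{Case 2: $u_0\le HN$}
Let $b=\lceil u_0/N\rceil\le H$ and $u=bN$. Then $u_0\le u\le\min\{u_0+N,HN\}=O(F)$. Form $k_0=\lfloor H/b\rfloor$ disjoint blocks of $b$ stages. In each block, plant one of its $u$ cells, uniformly and independently.

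Fix a block, and consider the coupled run in which this block has no planted cell. Look at the first $\lfloor K/100\rfloor$ pulls of cells of the block in that run, or at all of them if there are fewer. At most $u/10$ cells receive more than $n/10$ of these pulls. So with probability at least $0.81$, the planted cell is silent and receives at most $n/10$ of them.

On this event the true run makes the same pulls. Either it pulls ordinary cells of the block at least $\lfloor K/100\rfloor-n/10\ge K/200$ times, or it pulls the planted cell at most $n/10$ times in all. In both cases the block costs at least $\Delta K/200=Mu/400$.

By Markov's inequality, with probability at least $0.6$ this happens in at least half of the blocks. Then $\Reg(K)\ge k_0Mu/800$. On the other hand, we always have
\[
C\sum_h\sqrt{\Lambda_h}\le Ck_0M\sqrt u\le k_0Mu/1600 .
\]
The guarantee holds with probability at least $0.9$ under the random planting. Hence $T\ge k_0Mu/1600\ge HNM/3200$.

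In both cases $T\ge HN\nu(K/u)^{1/p}/3200$ with $u=O(F)$, as claimed.\qed

\section{Omitted Proofs from Appendix \ref{ap:main}}\label{ap:om}

Fix $(\ell,h)$. Episodes outside layer $\ell$ contribute zero to all sums. Our martingales are indexed by episodes, and step $i$ is conditioned on the history up to $z_i$. The group of episode $i$ is independent of that history and of the rest of the episode. We leave it out of the conditioning in the first proof and include it in the others. The union bounds over $\ell,h,j$ are covered by the choice of $c_0$.

\subsection{Proof of Lemma \ref{lem:tr}}

We apply Lemma \ref{lem:mat} twice. Since $w_i\le K$, we may take $\mathcal L=d\iota$ both times. Below, $N_i$ is evaluated after episode $i$.

First take $y_i=\sqrt{w_i}\phi_i$, $a_i=\one\{i\in\cI_0\}$, $c_i=\one\{i\in\cI_j\}$ and $N_i=\Sigma_0/10$. By \eqref{eq:w},
\[
\|y_i\|_{N_{i-1}^{-1}}^2\le10\lambda^{-1/2}/\Gamma\le5\sqrt d/\kappa\le1/(12\iota).
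\]
The lemma gives $\Sigma_0-\lambda I\preceq\Sigma_0/2+5(\Sigma_j-\lambda I)$, and so $\Sigma_0\preceq10\Sigma_j$.

Next take $y_i=\sqrt{Z_{\max}}\,w_i\phi_i$, $a_i=\one\{i\in\cI_j\}\bar Z_i/Z_{\max}$, $c_i=\one\{i\in\cI_0\}Z_i/Z_{\max}$ and $N_i=\Sigma_0$. Now $\|y_i\|_{N_{i-1}^{-1}}^2\le Z_{\max}/\Gamma^2=1/(12\iota)$. The lemma and \eqref{eq:cal} give the second inequality in \eqref{eq:tr}.

Finally, $\one\{i\in\cI_0\}\eta_i^2W_i$ and $\one\{i\in\cI_j\}\eta_i^2\bar W_i$ lie in $[0,1]$ and have equal conditional means. The first sequence sums to at most $\iota$ by Theorem \ref{thm:w}. By Lemma \ref{lem:sc}(ii), the conditional means sum to at most $4\iota$, and the second sequence sums to at most $9\iota$.\qed

\subsection{Proof of Lemma \ref{lem:cov}}

By Chebyshev's inequality, all observed rewards are at most $e^\iota$ in absolute value, except with probability $HKe^{-\iota}$. Then all regression coefficient vectors have norm at most $e^{2\iota}$.

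Each version of $\hV_{h+1}$ or $\oV_{h+1}$ is specified by at most $J=dH\iota^2$ tuples. A tuple consists of at most $m+1$ such vectors and two matrices $\Sigma_0^{-1/2}$ of norm at most $\lambda^{-1/2}$. Medians, minima, maxima and projections are $1$-Lipschitz in the supremum norm. So the possible functions $f$ lie in a deterministic class, bounded by $B$, with an $e^{-\iota}$-net of log-cardinality
\[
O\big(J(md+d^2)\iota\big)=O(d^3H\iota^4).
\]
Together with an $e^{-\iota}$-net of $\{x:\|x\|_2\le\lambda^{-1/2}\}$, this gives at most $e^\kappa$ pairs $(x,f)$.

For such a pair, let $\alpha_i=(w_ix^\top\phi_i)_{[-1/\Gamma,1/\Gamma]}$. The variables $\kappa\one\{i\in\cI_j\}\alpha_i(f(s_i')-P_hf(z_i))$ are martingale differences bounded by $2\kappa B/\Gamma\le1$. Apply Lemma \ref{lem:sc}(i) with $u=2\kappa$, and take a union bound. Passing from the net to an arbitrary pair changes the sums by a polynomial multiple of $e^{-\iota}$, which is at most $1$. Hence, except with probability $e^{-\kappa}$, for all $(x,f)$ and at all times,
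\[
\sum_{i\in\cI_j}\alpha_i\big(f(s_i')-P_hf(z_i)\big)\le\kappa\sum_{i\in\cI_j}\alpha_i^2P_hf^2(z_i)+3 .
\]

If $\|x\|_{\Sigma_0}\le1$, then $\alpha_i=w_ix^\top\phi_i$ by \eqref{eq:cal}. By the hypothesis on $f$ and \eqref{eq:tr}, the right side is then at most $13$. Take the supremum over such $x$.\qed

\subsection{Proof of Lemma \ref{lem:noise}}

Let $\tilde\sigma_i^2=\Var(\tR_i+V_{h+1}^*(s_i')\mid z_i)$. A variance is at most the second moment about any constant, and we use the constant $\oV_h^{\ell,(i)}(s_i)$. Under \eqref{eq:E}, Minkowski's inequality and \eqref{eq:tail} give
\begin{equation}\label{eq:dom}
\tilde\sigma_i^2\le2\bar X_i+2\bar Z_i/\kappa,\qquad
\sigma_h^2(z_i)\le\Big(\sqrt\zeta+\sqrt{\bar X_i}+\sqrt{\bar Z_i/\kappa}\Big)^2\le3\bar Z_i .
\end{equation}
The last step uses $\zeta+\bar X_i\le\bar Z_i$ and $\kappa\ge10$.

\paragraph{General mode}
Take $\cN_h=\emptyset$. Write $\tR_i+V_{h+1}^*(s_i')-Q_h^*(z_i)=\varepsilon_i+\psi_i$, where $\psi_i=\E[\tR_i-R_i\mid z_i]$ and $\varepsilon_i$ is conditionally centered.

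We first bound the bias. By Cauchy--Schwarz, \eqref{eq:tail} and the indicator in $X_i$,
\[
\psi_i^2\le\zeta\,\mathbb P(\tR_i\ne R_i\mid z_i)\le\zeta\bar X_i/\tau^2=d\bar X_i/K .
\]
Since $w_i\le K\eta_i^2/d$ and $\gamma=d$, we get $w_i\psi_i^2\le\eta_i^2\bar W_i$. Therefore, by \eqref{eq:tr},
\begin{equation}\label{eq:bias}
\Big|\phi^\top\Sigma_j^{-1}\sum_{i\in\cI_j}w_i\phi_i\psi_i\Big|
\le\|\phi\|_{\Sigma_j^{-1}}\Big(\sum_{i\in\cI_j}w_i\psi_i^2\Big)^{1/2}\le\sqrt{90\iota}\,\|\phi\|_{\Sigma_0^{-1}} .
\end{equation}

For the centered part, let $S_j=\sum_{i\in\cI_j}w_i\phi_i\varepsilon_i$, and consider for $j\in[m]$ the process
\[
M_j=\|S_j\|_{\Sigma_0^{-1}}^2+18\iota-\sum_{i\in\cI_j}\eta_i^2\tilde\sigma_i^2 .
\]
Freeze it just before a step that would push the last sum above $18\iota$. Freeze it also as soon as $\|S_j\|_{\Sigma_0^{-1}}^2>288\iota$, in which case we say that $j$ \emph{escapes}.

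Each $M_j$ is nonnegative and starts at $18\iota$. An episode of group $0$ cannot increase any $M_j$. An episode of group $j\ge1$ changes only $M_j$, and the change has nonpositive conditional mean by \eqref{eq:cal}. Thus every product of distinct $M_j$ is a nonnegative supermartingale. An escaped process exceeds $16$ times its initial value. So any given $\iota+1$ indices all escape with probability at most $16^{-\iota-1}$. By a union bound, at most $\iota$ indices escape, except with probability $2^m16^{-\iota-1}\le4^{-\iota}$.

At a time when \eqref{eq:E} holds, \eqref{eq:dom} gives $\tilde\sigma_i^2\le2\bar W_i$ for all past $i$. By \eqref{eq:tr}, no process has been frozen for the first reason. So more than half of the indices have $\|S_j\|_{\Sigma_0^{-1}}\le17\sqrt\iota$. For these, $|\phi^\top\Sigma_j^{-1}S_j|\le170\sqrt\iota\|\phi\|_{\Sigma_0^{-1}}$. Adding \eqref{eq:bias} proves the claim.

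\paragraph{Oblivious mode}
We first realize the process on a convenient probability space. For every layer, episode and stage, draw an independent uniform seed. For every layer and episode, draw an independent group label. An episode assigned to a layer uses that layer's label, and generates $(R,s')$ at each stage from the corresponding seed.

Let $\mathcal F$ be generated by
\begin{itemize}
\item all seeds and labels of the layers below $\ell$;
\item all labels of layer $\ell$;
\item the seeds of layer $\ell$ that have label $0$ or belong to a stage before $h$.
\end{itemize}
Episodes of higher layers change nothing in layers $1,\dots,\ell$. The held-out episodes of layer $\ell$ affect the value functions of that layer only through $\hQ^\ell$, $\hV^\ell$ and $\uV^\ell$. These three functions enter no selection test, policy, weight or refresh time of layers $1,\dots,\ell$.

Since the initial states are fixed, induction over the episodes now shows that the set of episodes of layer $\ell$ is $\mathcal F$-measurable. So are their policies, their groups, and their stage-$h$ pairs $z_i$ and weights $w_i$. The held-out pairs $(R_i,s_i')$ at stage $h$ use seeds that are independent of $\mathcal F$. Given $\mathcal F$, the vectors $\xi_1,\dots,\xi_m$ at any fixed time are therefore independent and centered.

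Call a time \emph{regular} if $\Sigma_0\preceq10\Sigma_j$ and $\sum_{i\in\cI_j}w_i^2\sigma_h^2(z_i)\phi_i\phi_i^\top\preceq30\Sigma_0$ for all $j\in[m]$. Regularity is $\mathcal F$-measurable. By \eqref{eq:tr} and \eqref{eq:dom}, it holds whenever \eqref{eq:E} does. At a regular time,
\[
\mathrm{Cov}(\xi_j\mid\mathcal F)\preceq300\Sigma_j^{-1}\preceq3000\Sigma_0^{-1}.
\]
For a fixed $z$, Chebyshev's inequality shows that $|\phi(z)^\top\xi_j|>220\|\phi(z)\|_{\Sigma_0^{-1}}$ has conditional probability at most $1/16$. It occurs for more than half of the indices with probability at most $2^m16^{-m/2}\le e^{-\iota}$.

Let $\cN_h$ be the set of states at which this majority failure occurs for some action, some layer and some regular time. Property 2 then holds by definition. For every fixed $s$,
\[
\mathbb P(s\in\cN_h)\le\chi:=L(K+1)|\cA|e^{-\iota}.
\]
In particular, no initial state lies in $\cN_1$, except with probability $K\chi$.

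It remains to bound $P_h(\cN_{h+1}\mid z)$ for all $z$ at once. Choose pairs $z^1,\dots,z^{d'}$, with $d'\le d$, whose features form a basis of the span of all features and have at least half the supremal absolute determinant. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. By linearity,
\[
P_h(\cdot\mid z)\le\varpi_h:=2\sum_{t\le d'}P_h(\cdot\mid z^t)\qquad\text{for all }z .
\]
The measure $\varpi_h$ is deterministic and has mass at most $2d$. By Fubini's theorem and Markov's inequality, $\varpi_h(\cN_{h+1})\le\rho$ except with probability $2d\chi e^{\iota/2}$. This proves property 1.\qed

\section{Auxiliary Lemmas}\label{ap:aux}

Here $\E_{t-1}$ denotes conditional expectation given the past in some filtration.

\begin{lem}\label{lem:sc}
Let $u>0$.
\begin{enumerate}
\item[(i)] Let $x_t$ be martingale differences with $|x_t|\le1$. With probability at least $1-e^{-u}$, we have $\sum_{t\le n}x_t\le\sum_{t\le n}\E_{t-1}x_t^2+u$ for all $n$.
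\item[(ii)] Let $a_t\in[0,1]$ be adapted, and let $\bar a_t=\E_{t-1}a_t$. With probability at least $1-2e^{-u}$, we have $\sum_{t\le n}a_t\le2\sum_{t\le n}\bar a_t+u$ and $\sum_{t\le n}\bar a_t\le2\sum_{t\le n}a_t+2u$ for all $n$.
\end{enumerate}
\end{lem}

\begin{proof}
These standard bounds follow from Ville's inequality for exponential supermartingales. For (i), use $e^x\le1+x+x^2$ on $[-1,1]$. For (ii), use $e^a\le1+2a$ and $e^{-a}\le1-a/2$ on $[0,1]$.
\end{proof}

\begin{lem}\label{lem:mat}
Let $\iota\ge1$ be an integer. Let $y_t\in\mathbb R^d$ be predictable, let $a_t,c_t\in[0,1]$ be adapted with $\E_{t-1}a_t=\E_{t-1}c_t$, and let $0\prec N_0\preceq N_1\preceq\cdots$ be adapted. Put
\[
S_t=\sum_{i\le t}a_iy_iy_i^\top,\qquad T_t=N_t+\sum_{i\le t}c_iy_iy_i^\top .
\]
Suppose that almost surely $\|y_t\|_{N_{t-1}^{-1}}^2\le1/(12\iota)$ for all $t\le n$, and $\log(\det T_n/\det T_0)\le\mathcal L$. Then with probability at least $1-10\iota\mathcal Le^{-\iota}$, we have $S_t\preceq5T_t$ for all $t\le n$.
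\end{lem}

\begin{proof}
Let $q=5\iota$ and $\Phi(S,T)=\operatorname{tr}\big((T^{-1}S)^q\big)$. For $S\succeq0$ this is nonincreasing in $T$. Fix $t$, drop it from $a_t,c_t,y_t$, and for $x\in[0,1]$ put
\[
S(x)=S_{t-1}+xa\,yy^\top,\qquad T(x)=T_{t-1}+xc\,yy^\top,\qquad g_j(x)=y^\top\big(T(x)^{-1}S(x)\big)^jT(x)^{-1}y .
\]
Diagonalizing $T^{-1/2}ST^{-1/2}$ shows that the $g_j$ are the moments of a positive measure on $[0,\infty)$. Its mass satisfies $g_0(x)\le g_0(0)\le1/(2(q+1))$. H\"older's inequality and the bound $4v^{q-1}\le v^q+4^q$ for $v\ge0$ give
\[
g_ig_{j-i}\le g_0g_j,\qquad4g_{q-1}(x)\le\Theta(x):=g_q(x)+4^qg_0(0).
\]

Differentiation in $x$ yields
\[
\Phi'=q(ag_{q-1}-cg_q),\qquad
\Theta'=a\sum_{i=0}^{q-1}g_ig_{q-1-i}-c\sum_{i=0}^qg_ig_{q-i}.
\]
Hence $|\Theta'|\le(q+1)g_0\Theta\le\Theta/2$, and so $\Theta(0)/2\le\Theta(x)\le2\Theta(0)$. It follows that
\[
\Phi'\le q\big(a\Theta/4-c\Theta+4^qcg_0(0)\big)\le\tfrac q2(a-c)\Theta(0)+q4^qcg_0(0).
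\]

We have $T_t\succeq T(1)$. In particular, $cg_0(0)\le2\log(1+cg_0(0))\le2\log(\det T_t/\det T_{t-1})$. Integrating over $x$ therefore gives
\[
\Phi(S_t,T_t)-\Phi(S_{t-1},T_{t-1})\le\tfrac q2(a_t-c_t)\Theta(0)+2q4^q\log\frac{\det T_t}{\det T_{t-1}} .
\]
The variable $\Theta(0)$ is predictable. It is bounded because $\operatorname{tr}(T_{t-1}^{-1}S_{t-1})\le n$. So the first term on the right is a martingale difference.

Stop at the first $t$ with $S_t\not\preceq5T_t$, or at $n$ if there is none. The stopped value of $\Phi$ has mean at most $2q4^q\mathcal L$, and it exceeds $5^q$ on the failure event. The failure probability is thus at most $2q\mathcal L(4/5)^q\le10\iota\mathcal Le^{-\iota}$.
\end{proof}

\end{document}
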